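# Tracking Linear-threshold Concepts with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many mistakes are needed to track a shifting linear-threshold concept when the learner can keep only $S$ bits between trials. Suppose the instances have one-norm at most $\lambda$, the target weights sum to at most $v$, the margin is $\delta$, the total movement of the target is $H$, and the total noise is $N$. For $\lambda\ge v^2/\delta^4$, we show that the best possible expected number of mistakes on a worst-case sequence, fixed in advance, is

$$\frac{H}{\delta^2}\left(1+\frac{v\lambda}{S}\right)+\frac{N}{\delta},$$

up to factors that are polylogarithmic in $S$ and in the numbers of attributes and trials. This holds as soon as $S$ exceeds $v/\delta^2$ by a polylogarithmic factor. With at most $v/(16\delta^2)$ bits, every learner can be made to err on a constant fraction of the trials. The upper-bound comes from an efficient randomized algorithm built from many small copies of Winnow. Randomization is essential, since a deterministic learner can be forced to make $(\lambda/(15S))^k-1$ mistakes on a fixed disjunction of $k$ attributes.

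**Keywords:** Winnow, Concept Tracking, On-line Learning, Bounded Memory

## 1. Introduction

In this paper, we give matching upper and lower bounds on the trade-off between memory and mistakes for tracking linear-threshold concepts.

We work in the on-line model of Littlestone (1988). On each trial the learner sees an instance $X^t\in[0,1]^n$, guesses its label, and is then told the label. The labels come, apart from noise, from a linear-threshold function that may change on every trial. Building on Auer and Warmuth (1998), Mesterharm (2003) showed that Winnow with a minimum weight and a small preprocessing step makes

$$O\left(H\ln(v\lambda/\delta)/\delta^2+N/\delta\right)$$

mistakes on this problem. The bound does not involve $n$, so it is suited to the very large attribute spaces studied by Blum (1992).

The storage used by that algorithm has no such guarantee. Winnow must remember every weight that is above the minimum, and a single mistake can raise $\lambda$ new weights. As Mesterharm observes, noise removes any limit on the number of attributes that take part in mistakes. The learner can therefore become far larger than the concept it is following. We ask how much of this memory is needed, and how many extra mistakes result from having less.

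When $\lambda\ge v^2/\delta^4$, the answer has three regimes, up to logarithmic factors.

- With $v\lambda$ bits or more, memory is no restriction and the Winnow bound can be achieved.
- Between $v/\delta^2$ and $v\lambda$ bits, the cost of movement is multiplied by $v\lambda/S$, while the cost of noise is unchanged.
- Below $v/\delta^2$ bits, even a fixed concept cannot be learned.

Our algorithm has three ingredients. It is divided into layers, and each layer is trained on the errors of the layers before it, so the input to a layer is independent of that layer's random choices. Within a layer, attributes are sampled, tested for a random length of time, and then kept for as long as they can pay a rent. The rent doubles with the number of older attributes in the layer, which keeps the layer small. Finally, an attribute kept by one layer is sampled more often by all later layers. The layers thereby share the cost of finding a relevant attribute, and this sharing is what makes the bound optimal.

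The closest earlier work is on predicting with expert advice in small memory, which was begun by Srinivas et al. (2022) and Peng and Zhang (2023). Peng and Rubinstein (2023) obtain the near-optimal regret $\tilde O(\sqrt{nT/S})$ against the best single expert on a fixed sequence of $T$ trials, and they ask for the trade-off on structured classes of experts. Braverman et al. (2026) give guarantees on sliding windows. These results do not compete with weighted combinations of attributes. One can obtain such a guarantee by on-line boosting (Chen et al., 2012, Beygelzimer et al., 2015), but the memory must then be divided among about $v^2/\delta^2$ expert algorithms. For a fixed concept that route gives about $v^4n/(\delta^4S)$ mistakes, where we show that the right term is $v^2\lambda/(\delta^2S)$. Memory limits have also been studied for sparse regression on independent examples (Steinhardt and Duchi, 2015) and for recovering the large weights of a classifier (Tai et al., 2018).

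We also show that the algorithm handles negative target weights without giving up the sparsity of the instances, and that no deterministic algorithm has a comparable trade-off.

Section 2 defines the algorithm and the problem and states the two main theorems. Section 3 proves the mistake-bound, and Section 4 proves the lower bounds. Section 5 specializes the results, and Section 6 lists what remains open.

## 2. Problem Statement and Solution

We use labels $y^t\in\{-1,+1\}$. An *$S$-bit learner* is in one of at most $2^S$ states between trials. Its prediction is a randomized function of the state and the instance, and its next state is a randomized function of the state, the instance and the label. The sequence of trials is arbitrary, but it is fixed before the learner draws its random numbers. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Algorithm

The algorithm is given $n$, $S$, a bound $T$ on the number of trials, and the values $\lambda\ge1$, $v\ge1$ and $0<\delta\le1$ of Section 2.2. We round $v$ up to a power of two.

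**Parameters**

- $\Lambda=\lceil10\log_2(nST)\rceil$, and the minimum weight is $\varepsilon=2^{-\Lambda}$.
- $\eta$ is the largest power of two that is at most $\delta/64$.
- The base rent is $\rho=\eta/v$, and the opening balance is $B=2^{10}\Lambda/\eta$.
- The number of layers is $L=2^{13}\Lambda/(\eta\rho)$.
- The sampling level is $m=S/(c_1L\Lambda^5)$, where $c_1$ is a large constant.
- The possible *rates* are $\beta\in\{1/16,1/32,\dots,\eta/4\}$.
- The possible *patiences* are the powers of two $D$ with $1\le D\le2T$.

The main component is a *cascade* of $L$ layers. A layer is a list of *items*, and each item has an attribute $i$, a rate $\beta$ and a weight $w$. Every item begins with weight $\varepsilon$. There are three kinds of item.

- The *threshold item* is always present. It has rate $\eta$ and uses an extra attribute $x_0=-1$.
- A *candidate* also has a patience and a score, which starts at 0.
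- A *tenant* has rate $\eta$ and a balance, which starts at $B$.

At first a layer contains only its threshold item. Several items may have the same attribute. A layer *holds* attribute $i$ on a trial if it has a tenant for $i$ at the start of that trial. Attribute $i$ is *known* to layer $j$ on a trial if some layer before $j$ holds it.

**Cascade prediction.** Let $F_1=0$ and

$$F_{j+1}=F_j+\sum_{\text{items of layer }j}w\,\beta\,x_i .$$

Choose $j$ uniformly from $\{1,\dots,L\}$ and predict the sign of $F_j$.

**Cascade update.** Layer $j$ computes $q=\min(1,e^{-yF_j})$. It lets $a_i$ be $q|x_i|$ rounded down to a multiple of $\varepsilon$, and it lets $g_i=y\,\mathrm{sign}(x_i)\,a_i$. It then performs four steps.

1. *Weights.* Multiply each weight by $1+\beta g_i-2\beta^2a_i$. Let $Z$ be the larger of 1 and the sum of the new weights. Divide each weight by $Z$ and round it up to a multiple of $\varepsilon$.

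2. *Rent.* A tenant that had $b$ older tenants in its layer at the start of the trial is charged rent $2^b\rho$. Add $g_i-4\eta a_i-2^b\rho$ to its balance. Remove the tenants whose balance is not positive.

3. *Admission.* Add $g_i-4\beta a_i$ to the score of each candidate. If some candidate has score at least $2\Lambda/\beta$, then *admit* the first such candidate in lexicographic order of (creation trial, $i$, $\beta$, $D$). That is, create a tenant for its attribute and delete all candidates of the layer. In any case, delete each candidate that has now been scored $D$ times.

4. *Sampling.* Independently for every $i\ge1$, rate $\beta$ and patience $D$, create a candidate with probability

$$\min\left(1,\ \frac{m\,a_i}{D}\left(\frac1\lambda+\frac{\mathbf 1[i\text{ is known}]}{L\Lambda}\right)\right).$$

One cascade reduces the error rate to a constant. The full algorithm combines $16\Lambda^2$ cascades that use independent random numbers.

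**Full prediction.** Let $\hat y_r$ be the prediction of cascade $r$. Let $V_1=0$, and let $V_{r+1}$ be $V_r+\hat y_r$ clipped to $[-\Lambda,\Lambda]$. Choose $r$ uniformly from $\{8\Lambda^2+1,\dots,16\Lambda^2\}$ and predict the sign of $V_r$.

**Full update.** Update cascade $r$ with probability $\min(1,2^{-yV_r})$. Otherwise that cascade ignores the trial. If any layer would exceed $12m\Lambda^2$ candidates, give up and predict $+1$ from then on.

A trial takes a number of arithmetic operations that is polynomial in $S$ and the number of non-zero attributes.

### 2.2 Concept

We use the concept model of Mesterharm (2003). The target on trial $t$ has weights $U^t=(u^t_1,\dots,u^t_n)\ge0$ and threshold 1. The noise on trial $t$ is

$$\aleph^t=\max\left(0,\ \delta-y^t(U^t\cdot X^t-1)\right).$$

Put $U^0=0$. A sequence of trials is *admissible* if $\|X^t\|_1\le\lambda$ for all $t$ and there are targets such that

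$$\max_t\|U^t\|_1\le v,\qquad \sum_t\sum_i\max(0,u_i^t-u_i^{t-1})\le H,\qquad \sum_t\aleph^t\le N .$$

The middle sum equals Mesterharm's $H(C)$. We assume $H\ge1$. Every subsequence of an admissible sequence is admissible. The algorithm is not told $H$ or $N$.

### 2.3 Mistake-bound

**Theorem 1** *There is a constant $c_0$ such that, if $S\ge c_0v\Lambda^6/\delta^2$, then the algorithm is an $S$-bit learner, and on every admissible sequence of at most $T$ trials its expected number of mistakes is*

$$O\left(\frac{H}{\delta^2}\left(\Lambda^2+\Lambda^{11}\,\frac{v\,(\lambda+v^2/\delta^4)}{S}\right)+\frac N\delta\right).$$

**Theorem 2** *Let $\delta\le1/2$ and $2\le v\le H$. Let $\lambda\ge1/\delta^2$ be an integer, let $n\ge v\lambda/\delta$, and put*

$$M^*=\frac{H}{\delta^2}\left(1+\frac{v\lambda}{S}\right)+\frac N\delta .$$

*The following hold for every $S$-bit learner.*

*(a) On some admissible sequence of $O(M^*)$ trials, the expected number of mistakes is $\Omega(M^*)$.*

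*(b) If $S\le v/(16\delta^2)$ and $T\ge v/\delta^2$, then on some admissible sequence of at most $T$ trials, with a fixed concept and no noise, the expected number of mistakes is at least $T/20$.*

When $\lambda\ge v^2/\delta^4$, the bound of Theorem 1 is $O(\Lambda^{11}M^*)$, so the two theorems agree up to logarithmic factors.

## 3. Proof of Mistake-bound

Several tools in the proof are borrowed. The layered training and the final vote come from on-line boosting, with the potential function of Domingo and Watanabe (2000). The linear form of the weight update is from Cesa-Bianchi et al. (2007). From Peng and Zhang (2023) and Peng and Rubinstein (2023) we take the idea of counting the times at which a sampled expert would never be evicted, and the idea of making evictions insensitive to later samples. The new steps are the doubling rent (Lemmas 4 and 6), the analysis of the candidates (Lemma 5), and the sharing of the search among layers (Lemma 7).

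Lemmas 3 to 8 concern one cascade, with no limit on the number of candidates, run on a fixed admissible sequence of $T'\le T$ trials. For large $c_0$ we have $m\ge1$ and $\Lambda\ge5$, and each of $L$, $\Lambda$, $v$ and $1/\eta$ is at most $S$. It follows that there are at most $\Lambda$ rates and at most $\Lambda$ patiences. A layer never has more than $K=3nT\Lambda^2$ items, and

$$L(K+2)\varepsilon\le1,\qquad 2(v+1)\varepsilon\le\eta .$$

We leave out the index of the layer when only one layer is involved. The *profit* of a layer on trial $t$ is $\pi^t=\ln Z\ge0$. We write $\pi(J)$ for the profit over an interval $J$ of trials, and $\Pi$ for the total profit. The *gain* of attribute $i$ on $J$ is

$$G_i(J)=\sum_{t\in J}(g_i^t-4\eta a_i^t).$$

The plan is to show that no attribute has a large gain on any interval, on average over the layers. The margin then forces the values $q$, and so the mistakes, to be small. The first lemma deals with attributes that a layer is already storing.

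**Lemma 3** *(a) If an item with attribute $i$ and rate $\beta$ is present at the start of every trial of an interval $J$, then*

$$\sum_{t\in J}(g_i^t-4\beta a_i^t)\le\frac{\Lambda+\pi(J)}{\beta}.$$

*(b) The total profits of the layers satisfy $\sum_{j=1}^L\Pi_j\le2T'$.*

**Proof** Let $r=\beta g_i-2\beta^2a_i$. Then $|r|\le\frac98\beta a_i$, so

$$\ln(1+r)\ge r-r^2\ge\beta(g_i-4\beta a_i).$$

On trial $t$ the logarithm of the weight grows by at least $\ln(1+r)-\pi^t$. The weight always lies in $[\varepsilon,1]$, and $\ln(1/\varepsilon)\le\Lambda$. This proves (a).

For (b), let $\phi(z)=e^{-z}$ for $z\ge0$ and $\phi(z)=1-z$ for $z<0$. At $z=yF_j$ we have $\phi'(z)=-q$, and $\phi''\le2q$ within distance $1/2$ of $z$. Hence $\phi(z+d)\le\phi(z)-qd+qd^2$ whenever $|d|\le1/2$.

The total weight $W^t$ of the layer at the start of trial $t$ is at most $1+K\varepsilon\le2$. So $d=y(F_{j+1}-F_j)$ has $|d|\le1/8$, and the Cauchy–Schwarz inequality gives $d^2\le2\sum w\beta^2|x_i|$. Allowing $\varepsilon$ for the rounding of the $a_i$, we get

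$$\sum_{\text{items}}wr\le\phi(yF_j)-\phi(yF_{j+1})+\varepsilon .$$

Dividing by $Z$ removes weight $Z-1\ge\pi^t$, while rounding and new items add at most $K\varepsilon$. Therefore

$$\pi^t\le W^t-W^{t+1}+\phi(yF_j)-\phi(yF_{j+1})+(K+1)\varepsilon .$$

Sum over all trials and layers. Since $W^1=\varepsilon$, $\phi(0)=1$ and $\phi\ge0$, the total is at most $T'+LT'(K+2)\varepsilon\le2T'$. ∎

Next we show that the profit pays for the tenants. Let $h^t$ be the number of tenants in the layer at the start of trial $t$. Define the *cost* of the trial to be

$$c^t=2^{h^t}\rho+\pi^t/\eta+B\cdot\mathbf 1[\text{there is an admission on trial }t].$$

**Lemma 4** *A layer never has more than $\Lambda$ tenants, and $\frac1L\sum_j\sum_tc_j^t\le2\rho T'$.*

**Proof** Let $b^*$ be the least integer with $2^{b^*}\rho\ge B+1$. A tenant that is admitted behind $b^*$ older tenants is removed on its first trial, before the next admission. The number of tenants older than a given one never increases. By induction there are at most $b^*+1$ tenants, and no rent exceeds $3B$. Also $b^*+1\le\log_2(6B/\rho)\le\log_2L\le\Lambda$.

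An admitted candidate has score at least $2\Lambda/\beta$. By Lemma 3(a), the layer made profit at least $\Lambda$ on the trials where that candidate was scored. An admission deletes all candidates, so these sets of trials are disjoint. Hence there are at most $\Pi/\Lambda$ admissions.

Consider a tenant that is present on the interval $J$. Its balance is positive before the last trial of $J$. By Lemma 3(a), its total rent is therefore at most $B+(\Lambda+\pi(J))/\eta+3B$. Each trial belongs to at most $\Lambda$ such intervals. Finally, $2^{h^t}\rho$ equals $\rho$ plus the total rent charged on trial $t$. Combining these facts,

$$\sum_tc^t\le\rho T'+\frac\Pi\Lambda\left(5B+\frac\Lambda\eta\right)+\frac{(\Lambda+1)\Pi}{\eta}\le\rho T'+\frac{2^{12}\Lambda\Pi}{\eta}.$$

The lemma follows from Lemma 3(b) and the value of $L$. ∎

For the next two lemmas, fix a layer and condition on all the random choices of the earlier layers. This fixes $a_i^t$, $g_i^t$ and the known attributes on every trial, including future trials.

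A *possible candidate* is a tuple $\alpha=(t,i,\beta,D)$. It is created on its *start trial* $t$ by an independent coin, whose probability $p_\alpha$ is now fixed. Its *due trial* is the first trial in $(t,t+D]$ on which its score would reach $2\Lambda/\beta$, if there is such a trial. The due trial is also fixed. We say that $\alpha$ *lies in* an interval if both its start trial and its due trial do. We say that attribute $i$ is *$\mu$-sampled* on an interval if $p_\alpha\ge\min(1,ma_i^t/(\mu D))$ for every possible candidate for $i$ that starts there.

An attribute can build up its gain quickly or slowly, and it can be active often or rarely. The following lemma shows that the candidates detect it in every case.

**Lemma 5** *Suppose attribute $i\ge1$ is $\mu$-sampled on an interval $J$, and $G_i(J)\ge B/2$. Then the probabilities of the possible candidates for $i$ that lie in $J$ sum to at least $\min(1,\kappa/|J|)$, where*

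$$\kappa=\frac{mB^2}{2^{15}\mu\Lambda^2}.$$

**Proof** Lay out the trials of $J$ in order as half-open cells of length $a_i^t$, filling an interval $[0,A)$. For $Y\subseteq[0,A)$, let $\sigma(Y)$ be the integral over $Y$ of the function that equals $\mathrm{sign}(g_i^t)$ on the cell of trial $t$. The hypothesis says that

$$\sigma([0,A))\ge4\eta A+512\Lambda/\eta .$$

For each rate, let $W_\beta=\Lambda/\beta^2$ and $\theta_\beta=16\Lambda/\beta$. A *$\beta$-window* is an interval $Y=[z,z+W_\beta)\subseteq[0,A)$. Call it *rich* if $\sigma(Y)>\theta_\beta/2$, and in that case give it the *value* $\theta_\beta/2$. Let $\nu_\beta$ be the measure of the set of left endpoints of rich $\beta$-windows. We first show that

$$\sum_\beta\beta\nu_\beta\ge B/2^7. \tag{1}$$

Choose $z_0$ uniformly from $[0,W_{\eta/4})$. The *grid windows* are the $\beta$-windows whose left endpoint is in $z_0+W_\beta\mathbb Z$. A grid window of rate $\beta<1/16$ splits into four grid windows of rate $2\beta$.

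We claim that if $Y$ is a grid $\beta$-window, then $\sigma(Y)$ is at most $\theta_\beta$ plus the total value of the rich grid windows strictly inside $Y$. For $\beta=1/16$ this holds because $W_\beta=\theta_\beta$. Otherwise, by induction, each of the four parts has $\sigma$ at most $\theta_{2\beta}/2$ plus the value of the rich grid windows inside it, itself included. Since $4\cdot\theta_{2\beta}/2=\theta_\beta$, the claim follows.

Partition $[0,A)$ into maximal grid windows and at most two leftover pieces.

- The numbers $\theta_\beta$ of the windows of rate $\eta/4$ sum to at most $4\eta A$.
- There are at most six maximal windows of each other rate, and their numbers $\theta_\beta$ sum to at most $384\Lambda/\eta$.
- The leftover pieces have total length at most $512\Lambda\le8\Lambda/\eta$.

So the rich grid windows have total value at least $120\Lambda/\eta\ge B/16$. The expectation of this total over $z_0$ is $\sum_\beta(\theta_\beta/2)\nu_\beta/W_\beta=8\sum_\beta\beta\nu_\beta$. This proves (1).

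Now take a rich window $[z,z+W_\beta)$. Let $t$ and $t'$ be the first and last trials whose cells meet it, and let $d(z)=t'-t\ge1$. The cells of trials $t+1,\dots,t'$ differ from the window by two pieces of length at most 1. Over these trials a candidate of rate $\beta$ scores at least

$$\theta_\beta/2-2-4\beta(W_\beta+1)\ge2\Lambda/\beta .$$

Hence $(t,i,\beta,D)$ lies in $J$ for some patience $D\le2d(z)$.

For each $t$ and $\beta$, choose the rich window starting in the cell of $t$ that has the least $d(z)$, if there is one, and take the corresponding possible candidate. Summing over these,

$$\sum\frac{ma_i^t}{\mu D}\ \ge\ \frac m{2\mu}\sum_\beta\int_{\text{rich}}\frac{dz}{d(z)} .$$

The number $d(z)$ counts the boundaries between consecutive trials that fall inside the window, so $\int d(z)\,dz\le W_\beta|J|$. By two applications of the Cauchy–Schwarz inequality and (1), the right side above is at least

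$$\frac m{2\mu}\sum_\beta\frac{\nu_\beta^2}{W_\beta|J|}=\frac{m}{2\mu\Lambda|J|}\sum_\beta(\beta\nu_\beta)^2\ge\frac\kappa{|J|}.$$

Capping each term at 1 leaves a sum of at least $\min(1,\kappa/|J|)$. ∎

We can now bound the gain of an arbitrary attribute. If the gain on an interval is much larger than the cost, the layer has a good chance of holding the attribute through a long final part of the interval.

**Lemma 6** *Suppose attribute $i\ge1$ is $\mu$-sampled on $I=[t_1,t_2]$. Let $\ell$ be the length of the longest final part of $I$ on which the layer holds $i$. Then for every $\gamma>0$,*

$$G_i(I)\le\mathbb E\sum_{t\in I}c^t+\gamma\,\mathbb E\,\ell+O\left(\frac{\Lambda^2}\eta+\frac{\mu\Lambda^3}{m\gamma}\right).$$

**Proof** The tenants of the layer are not affected by its weights, or by possible candidates that have no due trial. Reveal the coins of the remaining possible candidates in order of due trial, breaking ties as in step 3.

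Call a possible candidate for $i$ that lies in $I$ *eligible* if, should its coin succeed, it would be admitted and its tenant would be present at the start of every later trial of $I$. The fate of a tenant depends only on older tenants. So eligibility is determined by the coins revealed earlier.

Let $t^*$ be the due trial of the first eligible candidate whose coin succeeds, and let $\mathcal E$ be the set of eligible candidates up to and including that one. If there is no success, let $t^*=t_2$ and let $\mathcal E$ contain all eligible candidates. Membership in $\mathcal E$ is determined by earlier coins, and $\ell\ge t_2-t^*$. Therefore

$$\mathbb E\sum_{\alpha\in\mathcal E}p_\alpha\le1,\qquad \mathbb E\sum_{\alpha\in\mathcal E}p_\alpha\,(t_2-\mathrm{due}(\alpha))\le\mathbb E\,\ell. \tag{2}$$

For $t_1-1\le s\le t_2$, define

$$R(s)=\sum_{t=t_1}^s\left(g_i^t-4\eta a_i^t-2^{h^t}\rho\right),\qquad R^*=\min_{t^*\le s\le t_2}R(s).$$

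The function $R$ starts at 0 and rises by at most 1 on each trial. A single tenant for $i$ is present throughout $(t^*,t_2]$, so Lemma 3(a) gives

$$R(t_2)\le R^*+(\Lambda+\pi(I))/\eta. \tag{3}$$

Let $k^*=\max(0,\lfloor R^*/B\rfloor)$. For $0\le k<k^*$, let $b_k$ be the last $s$ with $R(s)\le kB$. Let $b_k'$ be the first $s>b_k$ with $R(s)\ge kB+B/2$, and let $J_k=(b_k,b_k']$. On $J_k$ we have $R<(k+1)B$. It follows that the intervals $J_k$ are disjoint and in increasing order, and that $b_k'<t^*$. Also $G_i(J_k)\ge B/2$.

Call $J_k$ *quiet* if it contains no admission. We claim that if $J_k$ is quiet, then every possible candidate for $i$ that lies in $J_k$ belongs to $\mathcal E$. Such a candidate would be admitted if it were created, since no admission deletes it first. Let $s$ be its due trial. On a later trial $t$, the tenants older than it would be among the $h^t$ tenants of the actual run, so its rent would be at most $2^{h^t}\rho$. Its balance after any trial $s'\le t_2$ would thus be at least

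$$B+R(s')-R(s)>B+kB-(k+1)B=0 .$$

So it is eligible, and it belongs to $\mathcal E$ because $s<t^*$.

By Lemma 5, the candidates in a quiet $J_k$ have total probability at least $\min(1,\kappa/|J_k|)$. Let $\xi=\gamma\kappa/B$. We count the intervals in four classes.

1. The number that are not quiet is at most the number of admissions in $I$.
2. By the first part of (2), the expected number of quiet intervals with $|J_k|\le\kappa$ is at most 1.
3. A quiet interval with $\kappa<|J_k|\le\xi(t_2-b_k')$ adds at least $\kappa/\xi$ to the second sum in (2). The expected number of these is at most $\gamma\,\mathbb E\,\ell/B$.
4. Every other interval has $(t_2-b_k)/(t_2-b_k')>1+\xi$. The product of these ratios over all $k$ is at most $T$. Since $\log_2(1+\xi)\ge\min(1,\xi)$, there are at most $\Lambda(1+1/\xi)$ such intervals.

Substitute these counts and $R^*\le B(k^*+1)$ into (3), and add $\mathbb E\sum_{t\in I}2^{h^t}\rho$ to both sides. This gives

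$$G_i(I)\le\mathbb E\sum_{t\in I}c^t+\gamma\,\mathbb E\,\ell+\frac\Lambda\eta+B(\Lambda+2)+\frac{B^2\Lambda}{\gamma\kappa},$$

which is the stated bound. ∎

The next lemma is where the layers share their work. Each layer extends the final part of $I$ on which $i$ is known, and all these extensions together have length at most $|I|$. Let $\bar{\mathbb E}$ denote expectation over the random choices of the cascade and over a uniformly chosen layer.

**Lemma 7** *For every attribute $i\ge1$ and every interval $I$,*

$$\bar{\mathbb E}\,G_i(I)\le\sum_{t\in I}\left(\bar{\mathbb E}\,c^t+2\rho\right)+\Delta,\qquad\text{where}\quad\Delta=O\left(\frac{\Lambda^2}\eta+\frac{\Lambda^3(\lambda+L^2\Lambda)}{mL\rho}\right).$$

**Proof** Let $I=[t_1,t_2]$. For $1\le j\le L+1$, let $s_j$ be the last trial of $I$ on which no layer before $j$ holds $i$. If there is no such trial, let $s_j=t_1-1$. Then $s_1\ge s_2\ge\dots\ge s_{L+1}$, and $s_j$ is determined by the layers before $j$. Condition on those layers, and apply Lemma 6 to layer $j$ twice.

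On $[t_1,s_j]$, use $\mu=\lambda$ and $\gamma=L\rho$. Here $\ell\le s_j-s_{j+1}$.

On $(s_j,t_2]$ the attribute is known, so we can use $\mu=L\Lambda$. Take $\gamma=\rho$, and use $\ell\le|I|$.

An empty interval contributes nothing. Add the two bounds and average over $j$. The terms that involve $\ell$ contribute at most

$$\rho\,\mathbb E\sum_j(s_j-s_{j+1})+\rho|I|\le2\rho|I| ,$$

and the error terms add up to $\Delta$. ∎

So far we have not used the target concept. It enters in the last lemma.

**Lemma 8** *The expected number of mistakes of a cascade is at most $T'/6+M_0$, where $M_0=O\big((H\Delta+\Lambda/\eta+N)/\delta\big)$.*

**Proof** For each $i$ and each $z>0$, split $\{t:u_i^t>z\}$ into maximal intervals. The number of these intervals, integrated over $z$ and summed over $i$, is at most $H$. Apply Lemma 7 to every interval and integrate. Using $\|U^t\|_1\le v$, Lemma 4 and $v\rho=\eta$, we get

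$$\bar{\mathbb E}\sum_t\sum_{i\ge1}u_i^t(g_i^t-4\eta a_i^t)\le4\eta T'+H\Delta .$$

Lemma 3, applied to the threshold items, gives

$$\bar{\mathbb E}\sum_t(g_0^t-4\eta a_0^t)\le\frac\Lambda\eta+\frac{2T'}{L\eta}\le\frac\Lambda\eta+\eta T'.$$

We now bound the sum of the two left sides from below. Let $p=U^t\cdot X^t$. Apart from a rounding error of at most $2(v+1)\varepsilon\le\eta$, trial $t$ contributes

$$q^t\left[y^t(p-1)-4\eta(p+1)\right].$$

If $y^t=+1$, the bracket increases with $p$, and $p\ge1+\delta-\aleph^t$. If $y^t=-1$, it decreases with $p$, and $p\le1-\delta+\aleph^t$. In both cases the bracket is at least $\delta-12\eta-2\aleph^t$. Since $q^t\le1$,

$$(\delta-12\eta)\ \bar{\mathbb E}\sum_tq^t\le6\eta T'+H\Delta+\Lambda/\eta+2N .$$

When the sign of $F_j$ is a wrong prediction, layer $j$ has $q^t=1$. So the expected number of mistakes is at most $\bar{\mathbb E}\sum_tq^t$. The lemma follows because $\eta\le\delta/64$. ∎

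It remains to combine the cascades and to count the memory.

**Proof of Theorem 1** First ignore the limit on candidates. For integers $z$, let $\psi(z)=2^{-z}$ if $z\ge0$ and $\psi(z)=1-z$ otherwise. Let $p_r^t=\min(1,2^{-y^tV_r^t})$, and define

$$\Psi_r=\mathbb E\sum_t\psi(y^tV_r^t),\qquad Q_r=\mathbb E\sum_tp_r^t .$$

A correct vote by cascade $r$ lowers $\psi$ by at least $p_r^t/2$, and a wrong vote raises it by $p_r^t$. Clipping raises it by at most $2^{-\Lambda}\le1/T$.

The subsequence on which cascade $r$ is updated is admissible. It is independent of the random choices of that cascade, and its expected length is $Q_r$. The expected number of mistakes of the cascade on this subsequence equals $\mathbb E\sum_tp_r^t\,\mathbf 1[\hat y_r^t\ne y^t]$. By Lemma 8 it is at most $Q_r/6+M_0$. With $M_1=\frac32M_0+1$, we obtain

$$\Psi_{r+1}\le\Psi_r-Q_r/4+M_1. \tag{4}$$

Because of the clipping, $\Psi_r\le2\Lambda Q_r$. Hence $\Psi_{r+1}\le(1-1/(8\Lambda))\Psi_r+M_1$. Let $P=8\Lambda^2$. Since $\Psi_1\le T$, we have $\Psi_{P+1}\le Te^{-\Lambda}+8\Lambda M_1\le9\Lambda M_1$. Summing (4) over $P<r\le2P$ now gives

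$$\frac1P\sum_{r=P+1}^{2P}Q_r\le5M_1 .$$

The left side bounds the expected number of mistakes, because $p_r^t=1$ whenever the sign of $V_r^t$ is wrong.

Next consider the limit on candidates. By Lemma 4, at most $L\Lambda$ attributes are known on any trial. So for each rate and patience, the expected number of candidates that a layer creates in $D$ consecutive updates is at most $2m$. Given the input to the layer, its number of candidates at any time is therefore bounded by a sum of independent indicators with mean at most $2m\Lambda^2$. By the Chernoff bound, this sum exceeds $12m\Lambda^2$ with probability at most $2^{-12m\Lambda^2}$. A union bound over cascades, layers and trials shows that the algorithm gives up with probability at most $1/T$. This adds at most one expected mistake.

Every stored weight, score and balance is a multiple of $\varepsilon^2$ of size $O(B+T)$, so an item takes $O(\Lambda)$ bits. A layer has $O(m\Lambda^2)$ items, and there are $16\Lambda^2L$ layers in all. The memory is $O(mL\Lambda^5)$, which is at most $S$ for large $c_1$. Finally, substituting $mL=S/(c_1\Lambda^5)$, $\rho=\eta/v$ and $L=O(v\Lambda/\delta^2)$ gives

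$$\Delta=O\left(\frac1\delta\left(\Lambda^2+\Lambda^{11}\frac{v(\lambda+v^2/\delta^4)}S\right)\right),$$

and the theorem follows. ∎

## 4. Analyzing the Mistake-bound

We now show that every term of $M^*$ is necessary, and that the random choices of the algorithm cannot be removed.

### 4.1 Optimality of the Algorithm

The hard sequence for the memory term interleaves many independent searches, which forces the learner to divide its memory among them. Each search is a noise-free relative of the hide-and-seek problem of Shamir (2014).

Take $k$ disjoint groups of $\ell\ge2$ Boolean attributes. Choose a secret attribute $\theta_j$ uniformly and independently from each group. A *round* consists of $k$ trials. On the $j$th trial the attributes of group $j$ are independent fair bits, the other groups are 0, and the label is $+1$ exactly when attribute $\theta_j$ is 1.

**Lemma 9** *Let $R=\lfloor2^{-12}k(\ell-1)/S\rfloor$. An $S$-bit learner whose starting state is independent of $\theta$ makes at least $k/8$ expected mistakes in each of the first $R+1$ rounds.*

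**Proof** Fix the starting state and the random numbers of the learner. Let $s_r$ be its state after round $r$, and let $P_\theta$ be the distribution of $(s_1,\dots,s_R)$ given $\theta$.

Fix $\theta$. For an attribute $i\ne\theta_j$ of group $j$, let $z_i^r=+1$ if it agrees with attribute $\theta_j$ on the $j$th trial of round $r$, and let $z_i^r=-1$ otherwise. These $k(\ell-1)$ signs are independent and uniform, and they are independent of the earlier rounds. Let $d_i^r=\mathbb E[z_i^r\mid s_1,\dots,s_r]$. The state $s_r$ carries at most $S$ bits of information about the signs. By their independence and Pinsker's inequality, $\sum_i\mathbb E(d_i^r)^2\le2S$. So the average over $i$ of $E_i=\sum_{r\le R}\mathbb E(d_i^r)^2$ is at most $2^{-11}$.

Let $P_{\theta,i}$ be the distribution of the states when $z_i^r=+1$ in every round. By Bayes' rule its density with respect to $P_\theta$ is $\prod_r(1+d_i^r)$. The partial products form a martingale under $P_\theta$. Stop this martingale when it first leaves $(7/8,9/8)$. The stopped value has variance at most $4E_i$, so it leaves with probability at most $256E_i$. Therefore the total variation distance satisfies

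$$\mathrm{TV}(P_\theta,P_{\theta,i})\le1/8+256E_i ,$$

and its average over $i$ is at most $1/4$.

Let $\theta'$ be $\theta$ with $\theta_j$ replaced by $i$. Then $P_{\theta,i}=P_{\theta',\theta_j}$, since both describe the case in which the two attributes always agree. By the triangle inequality, the average of $\mathrm{TV}(P_\theta,P_{\theta'})$ over $\theta$, $j$ and $i$ is at most $1/2$.

Consider the $j$th trial of any round up to $R+1$. The earlier trials of that round have the same distribution under $\theta$ and $\theta'$. The instance is independent of the state, and with probability $1/2$ it has different labels under $\theta$ and $\theta'$. The two error probabilities thus sum to at least $\frac12(1-\mathrm{TV}(P_\theta,P_{\theta'}))$. Averaging over $\theta$, $j$ and $i$ gives an error rate of at least $1/8$ in the round. ∎

**Proof of Theorem 2** We give one random admissible sequence for each term of $M^*$. By averaging, each yields a fixed sequence with the same lower bound, and we use the one for the largest term.

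*The memory term.* Use the construction above with $\ell=\lambda-1$ and $k=\lfloor(v-1)/(2\delta)\rfloor\ge v/(8\delta)$. Add one attribute that is always 1. Give this attribute weight $1-\delta$, and give each secret attribute weight $2\delta$. Then $U\cdot X=1+\delta y$ on every trial, so there is no noise.

Run $\lfloor(H-1)/(2\delta k)\rfloor\ge H/(8\delta k)$ phases of $R+1$ rounds, with fresh secrets in each phase. The sequence is admissible and has length $O(M^*)$. By Lemma 9, the expected number of mistakes is at least

$$\frac H{8\delta k}\cdot\frac k8\cdot(R+1)=\Omega\left(\frac{Hv\lambda}{\delta^2S}\right).$$

*The term $H/\delta^2$.* We use the standard Hadamard construction. Let $h$ be the largest power of two that is at most $1/\delta^2$, and let $A$ be a Hadamard matrix of order $h$. Row $r$ defines an instance of one-norm $h$, with $2h$ attributes $x_{c,\pm}=(1\pm A_{rc})/2$. Given any labels $y\in\{-1,+1\}^h$, let $w=\delta A^\top y/h$. Then $Aw=\delta y$ and $\|w\|_1\le\delta\sqrt h\le1$. The weights

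$$u_{c,\pm}=2\max(0,\pm w_c)+(1-\|w\|_1)/h$$

sum to 2 and give $U\cdot X=1+\delta y_r$ on row $r$.

With $\lfloor v/2\rfloor$ disjoint copies we obtain $d\ge v/(8\delta^2)$ instances that can be labeled arbitrarily without noise. Present them $\lfloor H/v\rfloor$ times, with fresh random labels each time. Every prediction is wrong with probability $1/2$, which gives $\Omega(H/\delta^2)$ mistakes.

*The noise term.* Use a single attribute of value 1 and weight $1-\delta$, with $\lfloor N/(2\delta)\rfloor$ random labels. Each trial has noise at most $2\delta$ and is a mistake with probability $1/2$. This completes part (a).

For part (b), label the $d$ Hadamard instances at random once, and present them cyclically. Given the state at the start of a cycle, the labels have entropy at least $d-S\ge d/2$ bits. By the chain rule, Fano's inequality and concavity, the average error probability in the cycle has binary entropy at least $1/2$. It is therefore at least $1/10$. Since $d\le T$, the complete cycles contain at least $T/2$ trials. ∎

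### 4.2 The Need for Random Numbers

Winnow is deterministic, so one might hope for a deterministic version of Theorem 1. The next theorem rules this out, even for a fixed disjunction. The adversary is in the spirit of the approximate fingerprints of Angluin (1990). Woodruff et al. (2023) give deterministic lower bounds for competing with a single expert.

**Theorem 10** *Let $\lambda$, $S\ge3$ and $k\le\lambda/5$ be positive integers. For every deterministic $S$-bit learner and every $T<(\lambda/(15S))^k$, there is a sequence of $T$ instances in $\{0,1\}^\lambda$, labeled by a fixed monotone disjunction of $k$ attributes, on which every prediction is wrong.*

**Proof** We may assume $\lambda>15S$. Identify instances with sets of attributes. Let $\mathcal Z$ be a family containing a fraction $f>0$ of all instances, and let $d(K,\mathcal Z)=\min_{X\in\mathcal Z}|K\setminus X|$. If $K$ contains each attribute independently with probability $1/4$, then

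$$\mathbb E\,2^{d(K,\mathcal Z)}\le1/f. \tag{5}$$

This is an inequality of the type introduced by Talagrand (1995), and we prove it by induction on the number of attributes. It is trivial when there are none. Split $\mathcal Z$ according to whether the last attribute is 0 or 1, and let the two parts have densities $f_0$ and $f_1$ in their subcubes. By induction, the left side of (5) is at most

$$\frac{3}{4\max(f_0,f_1)}+\frac14\min\left(\frac1{f_1},\frac2{f_0}\right).$$

We need this to be at most $2/(f_0+f_1)$. That is clear when $f_1\ge f_0$. Otherwise put $s=f_1/f_0$. For $s\le1/2$ the requirement is $5/4\le2/(1+s)$, and for $1/2\le s\le1$ it is $(3s-1)(s-1)\le0$. Both are true.

Choose a uniformly random set $J$, and then a uniformly random subset $K$ of its complement. For each state of the learner, let $\mathcal Z$ be the family of instances on which it predicts $-1$. If $f<2^{-S-2}$, then $J\in\mathcal Z$ with probability less than $2^{-S-2}$. Otherwise, (5) shows that $d(K,\mathcal Z)\ge2S+4$ with probability at most $2^{-S-2}$. Also $|K|\ge\lfloor\lambda/4\rfloor\ge\lambda/5$ with probability at least $1/2$.

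By a union bound over the states, there are disjoint sets $J$ and $K$, with $|K|\ge\lambda/5$, that have the following property. Every state either predicts $+1$ on $J$, or predicts $-1$ on an instance that misses at most $3S$ elements of $K$. On each trial, present such an instance with the opposite label.

The disjunction of a random $k$-subset of $K$ agrees with all the negative labels. It disagrees with a given positive label with probability at most $(3S/|K|)^k\le(15S/\lambda)^k$. So some such disjunction agrees with all $T$ labels. ∎

## 5. Bounds on Specific Problems

In this section, $\tilde O$ hides powers of $\Lambda$.

### 5.1 Fixed Concept

For a fixed concept without noise we can take $H=v$ and $N=0$. The sequences in the proof of Theorem 2 then have a single phase, so they also use a fixed concept.

**Corollary 11** *Under the conditions of Theorems 1 and 2, with $\lambda\ge v^2/\delta^4$ and enough trials for Theorem 2(a), the optimal expected number of mistakes for a fixed concept without noise is, up to powers of $\Lambda$,*

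$$\frac v{\delta^2}+\frac{v^2\lambda}{\delta^2S}.$$

Thus the product of memory and mistakes is $v^2\lambda/\delta^2$ over the whole range from $v/\delta^2$ to $v\lambda$ bits. Comparing with $M^*$ shows that tracking costs $H/v$ times as much as learning a fixed concept, at every memory size in this range.

### 5.2 Tracking Disjunctions

Suppose the instances are Boolean and the target is always a monotone disjunction of at most $k$ attributes. Let $Z^+\ge k$ bound the number of literals added to the target, including the initial ones.

**Corollary 12** *If $\lambda\ge\max(2,k^2)$ and $S\ge2c_0k\Lambda^6$, then the expected number of mistakes of the algorithm is*

$$\tilde O\left(Z^+\left(1+\frac{k\lambda}S\right)\right)+O(N).$$

*If $n\ge k\lambda$, every $S$-bit learner can be forced to make $\Omega(Z^+(1+k\lambda/S))$ expected mistakes without noise.*

**Proof** For the upper-bound, use Theorem 1 with target weights in $\{0,2\}$, $\delta=1$, $v=2k$ and $H=2Z^+$. For the lower bound, apply Lemma 9 with $\ell=\lambda$ in each of $\lfloor Z^+/k\rfloor$ phases. ∎

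In particular, a shifting disjunction can be tracked with $\tilde O(k)$ bits, which is close to the space needed to write it down. The price is $\tilde O(\lambda)$ mistakes for each added literal.

### 5.3 Tracking Negative Weights

The usual way to give Winnow negative weights is to add complemented attributes. Mesterharm (2003) points out that this destroys the sparsity of the instances. Our algorithm does not need complements.

Let $X^t\in[-1,1]^n$ with $\|X^t\|_1\le\lambda$, and let $U^t\in\mathbb R^n$ with $\|U^t\|_1\le v$. Define the noise by $\aleph^t=\max(0,\delta-y^tU^t\cdot X^t)$, and suppose $\sum_t\|U^t-U^{t-1}\|_1\le H$, where $\delta\le v\le H$. A threshold, which may also move, can be represented by a constant attribute.

**Corollary 13** *In this setting, if $S$ is at least a large constant times $v^2\Lambda^6/\delta^2$, there is an $S$-bit learner whose expected number of mistakes is*

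$$\tilde O\left(\frac{Hv}{\delta^2}\left(1+\frac{\lambda+v^4/\delta^4}S\right)\right)+O\left(\frac N\delta\right).$$

**Proof** Run the algorithm on $(X,-X)$, with $2\lambda$, $1$ and $\delta/v$ in place of $\lambda$, $v$ and $\delta$. Lemmas 3 to 7 make no use of the signs of the attributes. In Lemma 8, take as target weights the positive and negative parts of $U^t/v$, and leave out the threshold item. These weights sum to at most 1, and their total increase is at most $H/v$. Apart from rounding, trial $t$ contributes at least

$$q^t\left(y^tU^t\cdot X^t/v-4\eta\right)\ge q^t\left(\delta/v-4\eta\right)-\aleph^t/v .$$

This is the lower bound that Lemma 8 needs, with margin $\delta/v$ and total noise $N/v$. The rest of the proof of Theorem 1 is unchanged. ∎

When $\lambda\ge\max(S,v^4/\delta^4)$, this has the same order as $M^*$, so negative weights cost no additional mistakes in that range.

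## 6. Conclusions

We have determined, up to logarithmic factors, the number of mistakes needed to track linear-threshold concepts with $S$ bits of memory when $\lambda\ge v^2/\delta^4$. The result is tight in the movement, the size of the concept, the sparsity, the margin, the noise and the memory at the same time. It covers every memory size except for a polylogarithmic gap just above $v/\delta^2$, where learning first becomes possible.

Several points are not settled here. The term $v^2/\delta^4$ in Theorem 1 comes from passing known attributes between layers, and we do not know whether it can be removed. The constants and the powers of $\Lambda$ are far too large for practical use, and we have not tried to reduce them. The algorithm needs a bound on the number of trials, which tracking Winnow does not. Finally, the upper-bound relies on the sequence being fixed in advance, and we make no claim for adversaries that react to the predictions.

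## References

D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

P. Auer and M. K. Warmuth. Tracking the best disjunction. *Machine Learning*, 32(2):127–150, 1998.

A. Beygelzimer, S. Kale, and H. Luo. Optimal and adaptive algorithms for online boosting. In *International Conference on Machine Learning*, 2015.

A. Blum. Learning Boolean functions in an infinite attribute space. *Machine Learning*, 9:373–386, 1992.

V. Braverman, S. Garg, C. Wang, D. P. Woodruff, and S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

S.-T. Chen, H.-T. Lin, and C.-J. Lu. An online boosting algorithm with theoretical justifications. In *International Conference on Machine Learning*, 2012.

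C. Domingo and O. Watanabe. MadaBoost: A modification of AdaBoost. In *Conference on Computational Learning Theory*, 2000.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

C. Mesterharm. Tracking linear-threshold concepts with Winnow. *Journal of Machine Learning Research*, 4:819–838, 2003.

B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *Symposium on Foundations of Computer Science*, 2023. arXiv:2303.01673.

B. Peng and F. Zhang. Online prediction in sub-linear space. In *Symposium on Discrete Algorithms*, 2023. arXiv:2207.07974.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *Neural Information Processing Systems*, 2014.

V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *Symposium on Theory of Computing*, 2022.

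J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. In *Conference on Learning Theory*, 2015.

K. S. Tai, V. Sharan, P. Bailis, and G. Valiant. Sketching linear classifiers over data streams. In *International Conference on Management of Data*, 2018. arXiv:1711.02305.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

D. P. Woodruff, F. Zhang, and S. Zhou. Streaming algorithms for learning with experts: Deterministic versus robust. arXiv preprint, 2023.
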